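\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\la}{\lambda}
\newcommand{\vphi}{\varphi}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of an Oracle Inequality for Instrumental Variable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the oracle inequality of Loubes and Marteau for
penalized spectral cut-off in instrumental variable regression with unknown
eigenvalues. It rests on a deterministic comparison, made coefficient by
coefficient on a single event of high probability. The estimator and the
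assumptions are unchanged. The argument also shows that the truncation
remainder and one factor $\log^2 n$ can be removed from the bound.
\end{abstract}

\noindent\textbf{Subject Class. MSC-2020}: 62G05, 62G20.

\section*{Introduction}

When an explanatory variable $X$ is endogenous, its effect $\vphi$ on a response
$Y$ cannot be read from the regression of $Y$ on $X$. Econometricians then turn
to an instrument $W$ and to the model
\begin{equation}\label{model}
Y=\vphi(X)+U,\qquad \bE(U|W)=0 .
\end{equation}
Conditioning on $W$ gives $\bE(Y|W)=T\vphi$, where $Tg=\bE(g(X)|W)$. This is an
inverse problem in which one sample must serve to estimate both the operator
and its image. See \cite{NP} for the model and \cite{HH,CR} for minimax rates.

Loubes and Marteau \cite{LM} (see also \cite{ML}) studied the case where the
eigenvectors of $T$ are known and its eigenvalues are not. They truncate the
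estimated spectrum as in \cite{CH}, select a cut-off by penalization, and state
an oracle inequality for the resulting estimator. Their proof compares the
expectation of the criterion with the risk. It requires two deterministic
bounds on the truncation level, an expansion of the inverse eigenvalues, and
estimates of several correlated sums stopped at a random index. Other selection
rules have been analysed since, in \cite{JS1} for known eigenvectors and in
\cite{AJ} for unknown ones. They reach minimax rates without logarithmic loss,
but those results do not concern the estimator of \cite{LM}.

In this paper, the criterion is never integrated. It is a sum over coordinates,
and on one event each of its terms controls the cost of keeping or dropping the
corresponding coefficient. Adding these inequalities between the selected
cut-off and any competitor bounds the loss directly. The event is handled by
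one scalar deviation bound, and correlations play no role.

The ingredients have precedents. The closest one we know is due to Rochet
\cite[Lemmas 5.1 and 5.3]{Ro}, who uses inequalities of this keep-or-drop type
for hard thresholding with independently observed eigenvalues. Johannes and
Schwarz \cite[Lemma 3.1]{JS2} bound the loss of a selected projection estimator
deterministically, up to a maximum over models that they then control in
expectation. Treating separately a cut-off that is too large and one that is
too small is familiar from Lepski's method \cite{Le}. The effect of thresholding
an estimated eigenvalue at its noise level was studied by Neumann \cite{Ne}.
Our contribution is to observe that, for the ordered rule of \cite{LM}, the
coordinatewise inequalities suffice.

Section~\ref{s:model} recalls the estimator and Section~\ref{s:main} states the
results. Section~\ref{s:lemmas} contains the two lemmas, from which the results
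are deduced in Section~\ref{s:proofs}. Nothing proved in the papers above is
used.

\section{Inverse problem for IV regression}\label{s:model}

The framework is that of \cite{LM}. Let $(Y_i,X_i,W_i)$, $i=1,\dots,n$, be an
i.i.d.\ sample from \eqref{model}, with $n\geq2$. The operator
$T:L^2_X\to L^2_W$ has a singular value decomposition
$(\la_k,\phi_k,\psi_k)_{k\geq1}$, so that $T\phi_k=\la_k\psi_k$, and the
orthonormal systems $(\phi_k)$ and $(\psi_k)$ are known. The target is
$\vphi=\sum_k\vphi_k\phi_k$, and $\|\cdot\|$ is the norm of $L^2_X$. We have
$$\la_k=\bE[\phi_k(X)\psi_k(W)],\qquad r_k:=\bE[Y\psi_k(W)]=\la_k\vphi_k ,$$
and we set $\sigma_k^2=\mathrm{Var}(Y\psi_k(W))$. The empirical versions are
\begin{gather*}
\hat\la_k=\frac1n\sum_{i=1}^n\phi_k(X_i)\psi_k(W_i),\qquad
\hat r_k=\frac1n\sum_{i=1}^nY_i\psi_k(W_i),\\
\hat\sigma_k^2=\frac1n\sum_{i=1}^n\big(Y_i\psi_k(W_i)-\hat r_k\big)^2 .
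\end{gather*}
Throughout, we write
$$\ell=\log n\geq\log 2,\qquad \delta=\frac{\log n}{\sqrt n}<1,\qquad N=n^4 .$$
The spectrum is truncated at
$$M=\inf\{k\leq N:\ |\hat\la_k|\leq\delta\}-1,$$
with $M=N$ if the set is empty. For $k\leq M$, the estimated coefficient and its
penalty are
$$\hat\vphi_k=\hat\la_k^{-1}\hat r_k,\qquad
p_k=\delta^2\hat\la_k^{-2}\hat\sigma_k^2 .$$
The criterion, the selected cut-off and the estimator are then
\begin{equation}\label{estimator}
U_n(m)=\sum_{k\leq m}(p_k-\hat\vphi_k^2),\qquad
m^\star=\mathop{\rm arg\,min}_{0\leq m\leq M}U_n(m),\qquad
\vphi^\star=\sum_{k\leq m^\star}\hat\vphi_k\phi_k ,
\end{equation}
where empty sums vanish and ties are resolved by taking the smallest index.

These conventions are not essential. Any $N$ between $n$ and a fixed power of
$n$ would do. One may also exclude $m=0$ from \eqref{estimator} when $M\geq1$,
and the same proofs then apply with infima over $m\geq1$.

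\section{Main result}\label{s:main}

We work under the assumptions of \cite{LM}.
\begin{description}
\item[Bounded SVD functions:] $\|\phi_k\|_\infty\leq C_1$ and
$\|\psi_k\|_\infty\leq C_1$ for all $k\geq1$.
\item[Exponential moments:] there are $v,c>0$ such that
\begin{equation}\label{moment}
\bE Y^q\leq\frac{q!}{2}\,v\,c^{q-2}\quad\text{for all integers }q\geq2 .
\end{equation}
\item[Degree of ill-posedness:] there are $t,\la_L,\la_U>0$ such that
\begin{equation}\label{IP}
\la_Lk^{-t}\leq\la_k\leq\la_Uk^{-t}\quad\text{for all }k\geq1 .
\end{equation}
\item[Variances:] $0<\sigma_L^2\leq\sigma_k^2\leq\sigma_U^2$ for all $k\geq1$.
\end{description}
A constant is called \emph{structural} if it depends only on
$C_1,v,c,t,\la_L,\la_U,\sigma_L,\sigma_U$. The letter $C$ stands for a positive
structural constant, not always the same one.

\subsection{Oracle inequality}

The benchmark is the penalized risk
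$$R(m,\vphi)=\sum_{k>m}\vphi_k^2+\frac{\log^2n}{n}\sum_{k\leq m}\la_k^{-2}\sigma_k^2 .$$
The cost of estimating the eigenvalues is measured by
$$\Delta(m,\vphi)=\frac{\log^2n}{n}\sum_{k\leq m}\la_k^{-2}\vphi_k^2 .$$

\begin{thm}\label{main}
Let $0<\tau<1$. For all $n\geq2$,
$$\bE\|\vphi^\star-\vphi\|^2\leq C\inf_m\big[R(m,\vphi)+\Delta(m,\vphi)\big]+\Omega,$$
where $\Omega=B_2(1+\|\vphi\|^2)\exp\{-\log^{1+\tau}n\}$ and $B_2$ depends only on
$\tau$ and the structural constants.
\end{thm}

Since $\Delta\leq\sigma_L^{-2}\|\vphi\|^2R$, the risk is at most
$C(1+\|\vphi\|^2)\inf_mR(m,\vphi)+\Omega$.

The bound of \cite{LM} involves one more quantity. Let $m_0$ minimize
$\sum_{k>m}\vphi_k^2+n^{-1}\sum_{k\leq m}\la_k^{-2}\sigma_k^2$, and let
$M_0=\inf\{k:\la_k\leq n^{-1/2}\log^2n\}-1$. Put
$$\Gamma(\vphi)=\sum_{k=M_0}^{m_0}\Big[\vphi_k^2+\frac1n\la_k^{-2}\sigma_k^2\Big]
\quad\text{if }M_0<m_0,$$
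and $\Gamma(\vphi)=0$ otherwise. Our proof uses only that $\Gamma(\vphi)\geq0$.

\begin{cor}[Theorem 2.1 of \cite{LM}]\label{corLM}
With $\Omega$ as above, there are positive constants $B_0,B_1$, independent of
$n$, such that
\begin{equation}\label{LMbound}
\begin{split}
\bE\|\vphi^\star-\vphi\|^2\leq{}& B_0\log^2(n)\,\inf_mR(m,\vphi)
+\frac{B_1}{n}\big(\log(n)\,\|\vphi\|^2\big)^{2t}\\
&+\Omega+\log^2(n)\,\Gamma(\vphi).
\end{split}
\end{equation}
One can take $B_0$ structural and $B_1=C(1+\|\vphi\|^4)$. The last term can
always be omitted. The term in $B_1$ can be omitted if $t\leq1/2$ or if
$\log n\geq\|\vphi\|$.
\end{cor}

The statement in \cite{LM} asks for constants independent of $n$, and ours are
moreover uniform on bounded sets of $\vphi$. The next proposition, which is not
needed for the other results, shows that some dependence on $\vphi$ is
unavoidable.

\begin{prop}\label{example}
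For $t=2$, there is a family of models sharing the same structural constants on
which \eqref{LMbound} fails for every fixed choice of $B_0,B_1,B_2,\tau>0$.
\end{prop}

\begin{rem}
Full uniformity is restored by raising the power of $\|\vphi\|^2$ from $2t$ to
$2t+1$. Indeed $m^{2t}\|\vphi\|^2\leq m^{2t+1}+\|\vphi\|^{4t+2}$, so
Theorem~\ref{main} and \eqref{sizes} below give
$$\bE\|\vphi^\star-\vphi\|^2\leq C\inf_mR(m,\vphi)
+C\,\frac{\log^2n}{n}\,\|\vphi\|^{4t+2}+\Omega .$$
\end{rem}

\subsection{Rate of convergence}

\begin{description}
\item[Regularity condition:] $\sum_kk^{2s}\vphi_k^2\leq Q$ for some $s,Q>0$.
\end{description}

\begin{cor}\label{rate}
Uniformly over the functions $\vphi$ satisfying this condition,
$$\bE\|\vphi^\star-\vphi\|^2=O\left(\Big(\frac{n}{\log^2n}\Big)^{-\frac{2s}{2s+2t+1}}\right).$$
\end{cor}

The corresponding statement in \cite{LM} has $\log^{4+4s+4t}n$ in place of
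$\log^2n$. The only logarithm that remains here is the one built into the
penalty and the threshold.

\section{Technical lemmas}\label{s:lemmas}

Let $\cG$ be the event on which
\begin{equation}\label{good}
|\hat\la_k-\la_k|\leq\delta\quad\text{and}\quad
|\hat r_k-r_k|\leq\tfrac12\,\delta\,\hat\sigma_k\qquad\text{for all }k\leq N .
\end{equation}
We also record Bessel's inequality for the system $(\psi_k)$:
\begin{equation}\label{bessel}
\sum_{k\geq1}\la_k^2\vphi_k^2=\sum_{k\geq1}r_k^2\leq\bE Y^2\leq v .
\end{equation}
The first lemma is the classical argument behind Bernstein's inequality (see
\cite[Chapter 2]{BLM}), written out for completeness.

\begin{lem}\label{lem:good}
There is a structural constant $\kappa>0$ such that
$P(\cG^c)\leq5Ne^{-\kappa\ell^2}$.
\end{lem}

\begin{proof}
Fix $k$, and denote sample means by a bar. Set
$$D=\phi_k(X)\psi_k(W)-\la_k,\qquad Z=\frac{Y\psi_k(W)-r_k}{\sigma_k},$$
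and let $\xi$ be one of the five centred variables $\pm D$, $\pm Z$, $1-Z^2$.
The bounds on $\phi_k,\psi_k,\sigma_k$, together with $|r_k|\leq\sqrt v$, give
$$\xi_+\leq C(1+|Y|),\qquad|\xi|\leq C(1+|Y|)^2 .$$
By \eqref{moment},
$\bE e^{|Y|/(2c)}\leq2\,\bE\cosh(Y/(2c))\leq2+v/(3c^2)$. Hence there are
structural constants $0<a\leq1\leq K$ with $\bE[\xi^2e^{a\xi_+}]\leq K$. As
$e^y\leq1+y+\frac12y^2e^{y_+}$, it follows that $\bE e^{u\xi}\leq e^{Ku^2/2}$
for $0\leq u\leq a$. Markov's inequality with $u=a\delta/(4K)$ yields
$$P(\bar\xi>\delta/4)\leq e^{-nu\delta/4+nKu^2/2}\leq e^{-\kappa\ell^2},
\qquad\kappa=\frac{a}{32K}.$$
Suppose that the five sample means are at most $\delta/4$, which is less than
$1/4$. Then $|\hat\la_k-\la_k|=|\bar D|\leq\delta$ and
$$\hat\sigma_k^2/\sigma_k^2=\overline{Z^2}-\bar Z^{\,2}\geq\tfrac34-\tfrac1{16}>\tfrac14 ,$$
so that
$|\hat r_k-r_k|=\sigma_k|\bar Z|\leq\delta\sigma_k/4\leq\delta\hat\sigma_k/2$.
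A union bound over $k\leq N$ finishes the proof.
\end{proof}

The second lemma is deterministic.

\begin{lem}\label{lem:path}
On $\cG$, for every $j\leq M$,
$$\|\vphi^\star-\vphi\|^2\leq10\sum_{k>j}\vphi_k^2
+16\,\delta^2\sum_{k\leq j}\la_k^{-2}(\hat\sigma_k^2+\vphi_k^2).$$
\end{lem}

\begin{proof}
For $k\leq M$, put $e_k=\hat\vphi_k-\vphi_k$. Since
$\hat\la_ke_k=(\hat r_k-r_k)-(\hat\la_k-\la_k)\vphi_k$, \eqref{good} gives
\begin{equation}\label{error}
|e_k|\leq\frac{\delta}{|\hat\la_k|}\Big(\frac{\hat\sigma_k}{2}+|\vphi_k|\Big).
\end{equation}
Now $|\hat\la_k|>\delta$. Thus $|e_k|\leq\frac12\sqrt{p_k}+|\vphi_k|$ and
$|\hat\vphi_k|\leq\frac12\sqrt{p_k}+2|\vphi_k|$, whence
$e_k^2+\hat\vphi_k^2\leq p_k+10\vphi_k^2$. We also have
$\vphi_k^2\leq2e_k^2+2\hat\vphi_k^2$. In terms of the increments of $U_n$, these
two inequalities read
\begin{align}
e_k^2&\leq10\,\vphi_k^2+(p_k-\hat\vphi_k^2),\label{keep}\\
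\vphi_k^2&\leq2(e_k^2+p_k)-2(p_k-\hat\vphi_k^2).\label{drop}
\end{align}
The loss is
$$\|\vphi^\star-\vphi\|^2=\sum_{k\leq m^\star}e_k^2+\sum_{k>m^\star}\vphi_k^2 .$$
If $m^\star\geq j$, apply \eqref{keep} to the terms with $j<k\leq m^\star$. If
$m^\star<j$, apply \eqref{drop} to the terms with $m^\star<k\leq j$. In the first
case the increments contribute $U_n(m^\star)-U_n(j)$, and in the second case
twice this number. It is nonpositive by definition of $m^\star$. So in both
cases
$$\|\vphi^\star-\vphi\|^2\leq10\sum_{k>j}\vphi_k^2+2\sum_{k\leq j}(e_k^2+p_k).$$
Finally $\la_k\leq|\hat\la_k|+\delta\leq2|\hat\la_k|$ for $k\leq M$, and
\eqref{error} gives
\[
e_k^2+p_k\leq\delta^2\hat\la_k^{-2}\big(\tfrac32\hat\sigma_k^2+2\vphi_k^2\big)
\leq8\,\delta^2\la_k^{-2}(\hat\sigma_k^2+\vphi_k^2).\qedhere
\]
\end{proof}

\section{Proofs}\label{s:proofs}

By \eqref{IP}, \eqref{bessel} and $\sigma_k\geq\sigma_L$, we have for all $m$
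\begin{equation}\label{sizes}
\begin{gathered}
\delta^2m^{2t+1}\leq CR(m,\vphi),\qquad
\sum_{k\leq m}\vphi_k^2\leq Cm^{2t},\\
\Delta(m,\vphi)\leq C\delta^2m^{2t}\sum_{k\leq m}\vphi_k^2 .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix a deterministic $m$. On $\cG$, Lemma~\ref{lem:path} with $j=\min(m,M)$ gives
\begin{equation}\label{onG}
\|\vphi^\star-\vphi\|^2\leq10\sum_{k>m}\vphi_k^2
+16\,\delta^2\sum_{k\leq m}\la_k^{-2}(\hat\sigma_k^2+\vphi_k^2)+10\,S,
\end{equation}
where $S=\sum_{M<k\leq m}\vphi_k^2$. This last sum vanishes unless $M<m$, and
then there are two possibilities.
\begin{itemize}
\item If $M<N$, then $\la_{M+1}\leq|\hat\la_{M+1}|+\delta\leq2\delta$. By
\eqref{IP}, $\la_k\leq C\delta$ for all $k>M$, so $S\leq C\Delta(m,\vphi)$.
\item If $M=N$, then $m>n$ and $\delta^2m\geq\log^22$. By \eqref{sizes},
$S\leq Cm^{2t}\leq C\delta^2m^{2t+1}\leq CR(m,\vphi)$.
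\end{itemize}
Once $S$ is replaced by these bounds, the only random quantities on the right of
\eqref{onG} are the $\hat\sigma_k^2$. Since $\bE\hat\sigma_k^2\leq\sigma_k^2$,
$$\bE\big[\|\vphi^\star-\vphi\|^2\one_{\cG}\big]\leq
C\big[R(m,\vphi)+\Delta(m,\vphi)\big].$$

For the complement, the definition of $M$ always ensures that
$$\|\vphi^\star\|^2\leq\delta^{-2}\sum_{k\leq N}\hat r_k^2
\leq CnN\cdot\frac1n\sum_{i=1}^nY_i^2 .$$
As $\bE Y^4\leq C$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:good} give
\begin{align*}
\bE\big[\|\vphi^\star-\vphi\|^2\one_{\cG^c}\big]
&\leq C(1+\|\vphi\|^2)\,nN\,P(\cG^c)^{1/2}\\
&\leq C(1+\|\vphi\|^2)\,e^{7\ell-\kappa\ell^2/2}.
\end{align*}
This is at most $\Omega$ for a suitable $B_2$, because
$7\ell+\ell^{1+\tau}-\kappa\ell^2/2$ is bounded above. Add the two expectations
and take the infimum over $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corLM}]
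In view of Theorem~\ref{main} and $\ell\geq\log2$, it is enough to bound
$\Delta(m,\vphi)$ for $m\geq1$. By \eqref{sizes},
$\Delta(m,\vphi)\leq C\delta^2m^{2t}\|\vphi\|^2$.

If $\|\vphi\|^2\leq\ell^2m$, this is at most $C\ell^2R(m,\vphi)$. That covers
every $m\geq1$ when $\ell\geq\|\vphi\|$. Otherwise $\ell^2<\|\vphi\|^2$ and
$m<\|\vphi\|^2/\ell^2\leq C\ell\|\vphi\|^2$, so
$$\Delta(m,\vphi)\leq C\,\frac{\ell^2\|\vphi\|^2}{n}\,m^{2t}
\leq C\,\frac{\|\vphi\|^4}{n}\big(\ell\,\|\vphi\|^2\big)^{2t}.$$
This proves \eqref{LMbound} without its last term. When $t\leq1/2$,
\eqref{sizes} gives directly
$\Delta(m,\vphi)\leq C\delta^2m^{4t}\leq CR(m,\vphi)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{rate}]
For $m\geq1$,
$$R(m,\vphi)+\Delta(m,\vphi)\leq Qm^{-2s}+C(1+Q)\,\delta^2m^{2t+1}.$$
Choose $m=\lceil\delta^{-2/(2s+2t+1)}\rceil$ in Theorem~\ref{main}, and note that
$\Omega=O(1/n)$.
\end{proof}

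\begin{proof}[Proof of Proposition~\ref{example}]
On $[0,1]$, let $\phi_1=\psi_1=1$ and $\la_1=1$. For $k\geq2$, let
$\phi_k(x)=\psi_k(x)=\sqrt2\cos(\pi(k-1)x)$ and $\la_k=1/(2k^2)$. Give $(X,W)$
the density
$$\sum_{k\geq1}\la_k\phi_k(x)\psi_k(w)\geq2-\pi^2/6>1/3 .$$
Its marginals are uniform, and $(\la_k,\phi_k,\psi_k)$ is the singular value
decomposition of $T$. For an integer $j\geq2$, take
$$n=j^5,\qquad\vphi=j^{5/8}\phi_j,\qquad Y=(T\vphi)(W)+\varepsilon,$$
where $\varepsilon$ is a symmetric random sign independent of $(X,W)$. Then
\eqref{model} holds, $|Y|\leq2$ and $1\leq\sigma_k^2\leq4$. The assumptions are
therefore met with $t=2$ and constants independent of $j$.

Let $j\to\infty$. We have $R(j,\vphi)\leq16\ell^2$,
$n^{-1}(\ell\|\vphi\|^2)^4=\ell^4$ and $\Omega=O(1)$. Moreover
$m_0\leq j\leq M_0$ for large $j$, so $\Gamma(\vphi)=0$. With fixed constants,
the right-hand side of \eqref{LMbound} is thus $O(\log^4n)$.

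On the other hand, $\phi_j(X)\psi_j(W)$ is bounded by $2$ and has variance at
least $1/3-\la_j^2>1/4$. By Lindeberg's central limit theorem,
$|\hat\la_j-\la_j|\geq n^{-1/2}$ with probability bounded away from zero for
large $j$. By Chebyshev's inequality, the bounds $|\hat\la_j|\leq j^{-2}$ and
$|\hat r_j-r_j|\leq\frac12j^{5/8}n^{-1/2}$ hold with probability tending to one.
When all three inequalities hold, either $m^\star<j$ and the error on the $j$th
coefficient is $j^{5/8}$, or this error is
$$\frac{|(\hat r_j-r_j)-(\hat\la_j-\la_j)j^{5/8}|}{|\hat\la_j|}
\geq\tfrac12\,j^{5/8}n^{-1/2}j^2=\tfrac12\,j^{1/8}.$$
Hence, for large $j$, $\bE\|\vphi^\star-\vphi\|^2$ is at least a positive
multiple of $j^{1/4}=n^{1/20}$, and \eqref{LMbound} fails.
\end{proof}

\end{document}
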